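# When the Student Starts at the Source: Sharp Limits on Label Forgetting in Source-Free Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In source-free domain adaptation (SFDA), a classifier trained on pseudo-labels often corrects some of them early in training. However, this classifier starts at the source model, so it already fits every pseudo-label. To correct a label it must first *forget* it. In this paper, we determine how many labels gradient descent on the logistic loss can ever forget, with no limit on training time. The answer depends on the loss $\epsilon$ of the source model on its own predictions. For a mixture of $k\ge3$ log-concave clusters, the worst-case forgotten fraction is $\Theta(\min\{1,k\epsilon\})$. For an arbitrary sample in $\mathbb R^d$ with total initial loss $U$, the worst-case number of forgotten labels is $\Theta(U\log U\log\min\{d,U\})$, once $d$ and $U$ exceed absolute constants. Even in a fixed dimension, a model with arbitrarily small loss can forget almost all of its labels. Both lower bounds come from a realization theorem that turns prescribed prediction paths into gradient descent trajectories, using three extra dimensions.

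## 1 Introduction

A model trained in one domain is often deployed in another, where neither labels nor the original data are available. SFDA methods handle this by training on pseudo-labels from the source model. Yi et al. (2023) study this as learning with label noise (LLN). They observe an *early-time training phenomenon* (ETP): under cross-entropy training, target accuracy rises above that of the pseudo-labels and then falls back.

The usual explanation of ETP is that clean labels are fitted before noisy ones (Liu et al., 2020). The analysis of Yi et al. follows this explanation and starts from zero weights. Their experiments, however, start from the source model, which has fitted all the noisy labels before the first step. The rise in accuracy must therefore come from fitted labels being lost. This suggests a question: *how many of its own labels can a classifier ever forget while it is being trained on them?*

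At one fixed time the answer is easy, since a small loss allows few disagreements. But different samples can be forgotten at different times, and a method that tracks each sample's predictions could collect all of them. The relevant quantity is the union over the whole trajectory.

Our contributions are as follows. (1) For mixtures of $k$ log-concave clusters, we prove that the forgotten fraction is $O(k\epsilon)$, uniformly in time and dimension, and that the factor $k$ is necessary. In the Gaussian shift model of Yi et al., this bounds every correction that can be read from the trajectory. (2) For arbitrary samples, we find the sharp joint dependence on initial loss and dimension. Unlike for least squares, fixing the dimension does not make forgetting proportional to the initial loss. (3) We identify a Kullback–Leibler (KL) constraint on gradient descent trajectories and prove a converse, which yields both lower bounds.

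## 2 Related Work

**Early learning and self-training.** Liu et al. (2020) prove early learning from random initialization and introduce early-learning regularization (ELR), which Yi et al. (2023) bring to SFDA. Kumar et al. (2020), Frei et al. (2022) and Wu et al. (2026) analyze self-training with refreshed labels. We keep the labels fixed and start at the model that produced them.

**Forgetting and logistic trajectories.** Toneva et al. (2019) study example forgetting empirically. Su & Zhang (2026) study per-fact forgetting bounds from first-order models of fine-tuning. For logistic regression, Soudry et al. (2018) identify the limiting direction, Shamir (2021) bounds margin violations at a given time, and Xiao & Jia (2026) describe trajectories at large initialization. We know of no published counterpart of our two time-uniform laws.

**Maximal inequalities and constructions.** We use the dyadic chaining behind the Rademacher–Menshov theorem, and one construction uses the logarithmic profile of Menshov's counterexample (see Kashin & Saakyan, 1989). Burkholder (1962) showed that linear iterations can behave badly pointwise in infinite dimension. We also borrow Slepian's (1961) moving-window process, Assouad's (1983) cyclic reuse of coordinates, and the iterated integrals of lacunary series familiar from rough path theory. Prescribing an optimization path is related to convex interpolation (Taylor et al., 2017; Bolte & Pauwels, 2022). Here the objective must also be a logistic loss that is small at a classifier fitting every label.

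## 3 Label Forgetting in SFDA

Let $x\in\mathbb R^d$ be a target feature vector, with a constant coordinate if a bias is wanted. The source classifier $\theta_0$ assigns the pseudo-label $\tilde y=\operatorname{sign}\langle\theta_0,x\rangle$, where $\operatorname{sign}0=1$. With $\ell(z)=\log(1+e^{-z})$, we run
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\mathbb E\,\ell(\tilde y\langle\theta,x\rangle).$$
The step size is always *admissible*, meaning $0<\eta\,\mathbb E\|x\|^2\le1$. Write $f_t=\langle\theta_t,x\rangle$ and $\mathcal L_t=\mathcal L(\theta_t)$. The *self-loss* and the *forgetting rate* are
$$\epsilon=\mathcal L_0=\mathbb E\,\ell(|f_0|),\qquad \mathcal F=\Pr[\,\tilde yf_t\le0\text{ for some }t\ge0\,].$$
The self-loss can be computed without true labels. Throughout, $c$ and $C$ denote positive absolute constants.

At any single time, at most a fraction $\epsilon/\log2$ of the labels is forgotten. To compare different times, define
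$$D(z,z')=\ell(z)-\ell(z')-\ell'(z')(z-z').$$
This is the KL divergence of the prediction with logit $z'$ relative to the prediction with logit $z$. It is unchanged when both signs are reversed.

**Lemma 3.1.** *For all $s<t$, we have $\mathbb E\,D(f_s,f_t)\le2(\mathcal L_s-\mathcal L_t)$.*

The proof is in Appendix A. Every change of prediction is thus paid for by a decrease in loss, and the total available is $\epsilon$.

**Clustered target domains.** We allow log-concave distributions supported on affine subspaces. These include all Gaussians and point masses.

**Theorem 3.2.** *If the target distribution is a mixture of $k$ log-concave distributions, then $\mathcal F\le Ck\epsilon$.*

No condition is placed on the weights, covariances or separation of the clusters. The proof is in Appendix B.

We apply this to the model of Yi et al. The source classes are $\mathcal N(\mu_1,\sigma^2I)$ and $\mathcal N(\mu_2,\sigma^2I)$ with equal priors, and the target shifts both by $\Delta$. We take the source logit to be the source log-likelihood ratio.

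**Corollary 3.3.** *For every shift $\Delta$, we have $\mathcal F\le C\sigma/\|\mu_2-\mu_1\|$. If the mislabeling rate is $\varrho>0$, the fraction of mislabeled samples that are ever predicted correctly is at most $C\sigma/(\varrho\|\mu_2-\mu_1\|)$.*

Indeed, on each target component $f_0$ is Gaussian with standard deviation $\|\mu_2-\mu_1\|/\sigma$. Its density is at most $\sigma/\|\mu_2-\mu_1\|$, and $\ell(|z|)$ is integrable. This bounds $\epsilon$, and Theorem 3.2 applies with $k=2$.

For example, $\Delta=(\mu_2-\mu_1)/2$ gives $1/4<\varrho<1/2$. As $\sigma\to0$, the accuracy on mislabeled samples then tends to zero, even if an oracle picks a separate stopping time for every sample. Theorem 4.1 of Yi et al. states the limit one, for zero initialization and a different label-flipping rule. That conclusion does not carry over to source initialization with source labels.

**Arbitrary target samples.** Now let the target distribution be uniform on $n$ points, with repetitions allowed. Let $N=n\mathcal F$ be the number of forgotten labels.

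**Theorem 3.4.** *If $n\epsilon\le U$ and $U\ge2$, then*
$$N\le C\,U\log U\cdot\log(2\min\{d,U\}).$$

The bound is independent of the margin and the training time, and depends on $n$ only through $U$. The proof is in Appendix C.

## 4 Worst-Case Forgetting in SFDA

We now show that both theorems are sharp. Measure time by the fraction of the loss already spent. By Lemma 3.1, every trajectory then satisfies condition (1) below with $A=2\epsilon$. Conversely, every path satisfying (1) is followed by gradient descent after data are added.

**Theorem 4.1.** *Let $\mathcal P$ be a finite measure on $\mathbb R^p$ with finite second moment. Let $\mathcal S\subset[0,1]$ be finite with $0\in\mathcal S$, and let $\theta^s\in\mathbb R^p$ for $s\in\mathcal S$. Let $P(\theta)$ be the logistic loss integrated against $\mathcal P$, with labels assigned by $\theta^0$. Suppose that $A>0$ and, for all $s<t$ in $\mathcal S$,*
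$$P(\theta^0)\le A,\qquad \int D(\langle\theta^s,x\rangle,\langle\theta^t,x\rangle)\,d\mathcal P\le A(t-s),\qquad |P(\theta^t)-P(\theta^s)|\le A\sqrt{t-s}.\tag{1}$$
*Fix $m\ge C_1A$, $m'>0$ and $\delta>0$, where $C_1$ is an absolute constant. Embed $\mathcal P$ in $\mathbb R^{p+3}$ by appending zeros. One can add a point of mass $m$ and a uniform measure of mass $m'$, and extend $\theta^0$ to a source classifier, so that:*

1. *The initial loss, integrated against the resulting measure, is at most $2A+m$.*
2. *On the normalized measure, for every admissible step size and every $s\in\mathcal S$, some iterate has its first $p$ coordinates within $\delta$ of $\theta^s$.*

*The uniform measure can be taken on a convex body, or on a finite set whose size does not depend on $m'$.*

The added point supplies the loss that drives the motion. The uniform measure acts as a wall that keeps the iterates near the convex hull of the path. The proof is in Appendix D.

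**Theorem 4.2.** *For every $k\ge3$ and $\epsilon>0$, there are a mixture of $k$ log-concave distributions and a source classifier with self-loss at most $\epsilon$ such that $\mathcal F\ge c\min\{1,k\epsilon\}$.*

All but two of the clusters are Gaussian. Each moves on its own time scale, so the same decrease in loss pays for all of them. The proof is in Appendix E.

**Theorem 4.3.** *There are absolute constants $d_0$ and $U_0$ with the following properties.*

1. *For all $d\ge d_0$ and $U\ge U_0$, some sample in $\mathbb R^d$ and source classifier satisfy $n\epsilon\le U$ and $N\ge cU\log U\log\min\{d,U\}$.*
2. *For every $\varepsilon>0$, some sample in $\mathbb R^{d_0}$ and source classifier satisfy $\epsilon\le\varepsilon$ and $\mathcal F\ge1-\varepsilon$.*

The proof is in Appendix F. Part 2 has no analogue for least squares. There, the leverage inequality (7) bounds the sum over samples of the largest squared residual by $Cd$ times the initial total loss.

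## 5 Discussion on Existing LLN Methods

Consider a method that watches the cross-entropy trajectory and gives each sample a label predicted for it at some time. Per-sample early stopping, checkpoint voting and averaging of predictions all have this form. Such a method changes only forgotten labels, so its gain in accuracy is at most $\mathcal F$. Theorems 3.2 and 3.4 bound this gain before adaptation begins.

ELR is not of this form, because it feeds the averaged predictions back into the objective. In our setting, any gain above these ceilings must come from that feedback. It cannot be explained as preserving predictions that cross-entropy training would have made anyway.

## 6 Conclusion

A classifier that starts at the source model can correct labels only by forgetting them. We found the worst-case amount of forgetting, up to constants, for clustered distributions and for samples of a given dimension. The results concern binary linear classifiers and full-batch gradient descent. The lower bounds use badly scaled features and very long training, and we do not claim they are typical. The least possible $d_0$ and the effect of stochastic gradients remain open.

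## A Background and Proof for Lemma 3.1

**Convex optimization.** Let $F$ be convex with a $(1/\eta)$-Lipschitz gradient, and let $v(t)$ be gradient descent with step $\eta$. The gradient step is nonexpansive, and for all $u,v,t$,
$$F(u)\ge F(v)+\langle\nabla F(v),u-v\rangle+\tfrac\eta2\|\nabla F(u)-\nabla F(v)\|^2,\tag{2}$$
$$2\eta t\,[F(v(t))-F(u)]+\|v(t)-u\|^2\le\|v(0)-u\|^2.\tag{3}$$
See Nesterov (2004, Theorem 2.1.5) and, for example, Wu et al. (2025, Lemma 3.3).

**Borell's lemma** (Borell, 1974). If $X$ is log-concave and $G$ is a seminorm with $\mathbb EG(X)>0$, then $\mathbb E\exp\big(G(X)/(C\,\mathbb EG(X))\big)\le2$. In particular, linear functions $g$ satisfy $\|g\|_4\le C\|g\|_2$. The Paley–Zygmund inequality then gives $\Pr[|g|\ge\|g\|_2/2]\ge p_0$ for an absolute $p_0>0$.

**The divergence.** Put $r(z)=(1+e^z)^{-1/2}$ and $\chi(a)=\min\{a^2,|a|\}$. Then
$$(r(z)-r(z'))^2\le D(z,z')\le(e^{-z}+e^{-z'})\,\chi(z-z').\tag{4}$$
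The left inequality is the Hellinger bound for KL divergence. The right one follows from $D(z,z')+D(z',z)=(\ell'(z)-\ell'(z'))(z-z')$ and $|\ell'(z)|,\ell''(z)\le e^{-z}$.

Also $D(z,z')=\int_{z'}^z(z-y)\ell''(y)\,dy$ and $e^{-|y|}/4\le\ell''(y)\le e^{-|y|}$. Hence
$$D(z,z')\ge ce^{-|z|}\min\{1,(z-z')^2\},\qquad D(z,z')\ge c\ \text{ if }|z|\ge1,\ zz'\le0.\tag{5}$$

**Dyadic links.** Suppose times $t$ have nondecreasing positions $\pi_t\in[0,1)$. A *cell* of depth $m$ is a half-open dyadic interval of length $2^{-m}$. Let $t^{(m)}$ be the earliest time in the same depth-$m$ cell as $t$. The pairs $(t^{(m-1)},t^{(m)})$ are the *links* of depth $m$. There is at most one per depth-$m$ cell, and its two positions differ by at most $2^{1-m}$.

**Proof for Lemma 3.1.** Let $g_t=\nabla\mathcal L(\theta_t)$. Nonexpansiveness gives $\|g_{t+1}\|\le\|g_t\|$. By (2),
$$\mathcal L_j-\mathcal L_{j+1}\ge\tfrac\eta2(\|g_j\|^2+\|g_{j+1}\|^2)\ge\eta\|g_j\|\|g_{j+1}\|.$$
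Therefore $\langle g_t,\theta_t-\theta_s\rangle\le\eta\sum_{j=s}^{t-1}\|g_j\|\|g_t\|\le\mathcal L_s-\mathcal L_t$. The lemma follows because $\mathbb ED(f_s,f_t)=\mathcal L_s-\mathcal L_t+\langle g_t,\theta_t-\theta_s\rangle$. ∎

## B Proof for Theorem 3.2

Fix a component $\mathcal P$ of weight $w>0$ and a finite horizon. It suffices to bound its forgetting probability by $C\epsilon/w$, uniformly in the horizon. Set
$$b_t=2(\epsilon-\mathcal L_t)/w,\qquad h_t=\mathbb E_{\mathcal P}e^{-|f_t|}.$$
Both are at most $2\epsilon/w$, since $e^{-|z|}\le2\ell(z)$. Lemma 3.1 gives $\mathbb E_{\mathcal P}D(f_s,f_t)\le b_t-b_s$.

Let $c_1$ be a small absolute constant. Split time into consecutive blocks, where the block starting at $s$ consists of the times $t\ge s$ with $b_t-b_s\le c_1h_s$. Between consecutive starts $s<s'$, the value of $b$ rises by more than $c_1h_s$. Thus
$$\sum_{\text{starts }s}h_s\le(1+1/c_1)\,2\epsilon/w.$$

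**Within a block.** The probability measure $\nu=e^{-|f_s|}\mathcal P/h_s$ is log-concave. All norms below refer to $\nu$. Put $g_t=f_t-f_s$. For $t<t'$ in the block, (5) gives
$$(b_{t'}-b_t)/h_s\ge c\,\mathbb E_\nu\big[e^{-|g_t|}\min\{1,(g_{t'}-g_t)^2\}\big].\tag{6}$$

Take $t=s$ and apply Paley–Zygmund. If $c_1$ is small, we obtain $\|g_{t'}\|_2^2\le Cc_1\le1$ throughout the block. We may also assume $\nu(|g_t|>1)\le p_0/2$. Applying Paley–Zygmund to $g_{t'}-g_t$ in (6) now gives
$$\|g_{t'}-g_t\|_4\le C\|g_{t'}-g_t\|_2\le C\sqrt{(b_{t'}-b_t)/h_s}.$$

Use the positions $\pi_t=(b_t-b_s)/(2c_1h_s)$. The largest increment over the at most $2^m$ links of depth $m$ has $L^4$ norm at most $2^{m/4}\cdot C\sqrt{c_12^{-m}}$. Times with equal positions have equal $g_t$ almost surely. Summing over $m$, the seminorm $G(x)=\max_t|g_t(x)|$ satisfies $\mathbb E_\nu G\le C\sqrt{c_1}$.

For small $c_1$, Borell's lemma gives $\mathbb E_\nu e^G\le2$. Hence
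$$\mathcal P(f_sf_t\le0\text{ for some }t\text{ in the block})\le\mathcal P(G\ge|f_s|)\le\mathbb E_{\mathcal P}e^{G-|f_s|}\le2h_s.$$

**Between blocks.** For consecutive starts $s<s'$, (5) gives
$$\mathcal P(f_sf_{s'}\le0)\le\mathcal P(|f_s|<1)+C(b_{s'}-b_s)\le Ch_s+C(b_{s'}-b_s).$$

Every forgotten sample belongs to one of these within-block or between-block events. Their probabilities sum to at most $C\epsilon/w$. ∎

## C Proof for Theorem 3.4

We use the standard leverage inequality. For $x_i\in\mathbb R^d$ and any set $V$ of vectors,
$$\sum_i\sup_{v\in V}\langle x_i,v\rangle^2\le d\,\sup_{v\in V}\sum_i\langle x_i,v\rangle^2.\tag{7}$$
To see this, put $H=\sum_ix_ix_i^\top$. Then $\langle x_i,v\rangle^2\le(x_i^\top H^+x_i)(v^\top Hv)$ and $\sum_ix_i^\top H^+x_i\le d$.

Let $r_i(t)=r(\tilde y_if_t(x_i))$ and $\pi_t=1-\mathcal L_t/\epsilon$. Lemma 3.1 and (4) give
$$\sum_i(r_i(t)-r_i(s))^2\le2U|\pi_t-\pi_s|.\tag{8}$$
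Take $J=\lceil\log_2(200U)\rceil$. Then $|r_i(t)-r_i(t^{(J)})|\le0.1$ for all $i,t$. A sample forgotten at time $t$ has $r_i(t)\ge2^{-1/2}$, so $r_i(t^{(J)})>0.6$. Since $r^2\le\ell$, at most $CU$ samples have $r_i(0)\ge0.3$. We discard them.

For a cell $I$ of depth $l$, let $\Delta_i(I,m)$ be the largest absolute change of $r_i$ across a link of depth $l+m$ in $I$. There are at most $2^m$ such links, so
$$\sum_i\Delta_i(I,m)^2\le4U2^{-l}.\tag{9}$$
Every remaining forgotten sample has $\sum_{m\le J}\Delta_i([0,1),m)\ge0.3$. The triangle inequality in $\ell^2$ gives $N\le CUJ^2$.

Put $m_0=\lceil\log_2(2d)\rceil$. It remains to prove $N\le CUJm_0$ when $m_0\le J$. Increase $J$ to a multiple of $m_0$, at most doubling it. Call a nonempty cell *marked* if its depth is one of $0,m_0,\dots,J-m_0$.

**Rough samples.** Call $i$ *rough* if $\sum_{m\le m_0}\Delta_i(I,m)\ge0.1$ for some marked $I$. By (9), a marked cell of depth $l$ accounts for at most $CUm_0^2\,2^{-l}$ rough samples. Summing over marked cells gives $CUJm_0$.

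**Other samples.** If $i$ is not rough, $r_i$ changes by less than $0.1$ across each link of depth at most $J$. Along each chain $t^{(0)},\dots,t^{(J)}$, it also changes by less than $0.1$ between consecutive multiples of $m_0$. So if $i$ is forgotten, there is a marked cell $I$ such that $r_i\in[0.3,0.4)$ at the earliest time of $I$, while $r_i(t^{(J)})>0.6$ for some $t$ in $I$.

Fix $I$, of depth $l$. For $1\le m\le J-l$, let $X_m$ be the set of samples that are not rough and have $r_i(t^{(l+m-1)})\in[0.2,0.6]$ for all $t$ in $I$. For these samples, $r_i\in[0.1,0.7]$ at both ends of every depth-$(l+m)$ link in $I$.

In this range $r$ is bi-Lipschitz. Thus the change in $r_i$ across a link is comparable to $|\langle x_i,v\rangle|$, where $v$ is the change in parameters. Apply (7) to the samples in $X_m$, using (8) for each link. Together with (9), this gives
$$\sum_{i\in X_m}\Delta_i(I,m)^2\le CU2^{-l}\min\{1,d2^{-m}\}.$$

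For a sample associated with $I$, let $l+m^*$ be the first depth at which some value in $I$ leaves $[0.2,0.6]$. The sample belongs to $X_m$ for all $m\le m^*$, so
$$\sum_m\Delta_i(I,m)\mathbf 1\{i\in X_m\}\ge0.1.$$
As a vector indexed by $i$, the left side has $\ell^2$ norm at most $Cm_0\sqrt{U2^{-l}}$. Hence $I$ accounts for at most $CUm_0^2\,2^{-l}$ samples. Summing over marked cells again gives $CUJm_0$. ∎

## D Proof for Theorem 4.1

Write $\mathcal S=\{0=s_0<\dots<s_J\}$ and $P_j=P(\theta^{s_j})$. The new parameter is $(v,a)$, where $v=(\theta,e,\kappa)\in\mathbb R^{p+2}$.

**The added point.** Its logit is $e$, with initial value $e_0=2$. Define $e_j$ by
$$m\ell(e_j)=m\ell(2)+P_0-P_j-3As_j.$$
If $C_1$ is large, (1) gives $e_j\in[1,3]$ and $|e_j-e_i|\le CA\sqrt{s_j-s_i}/m$ for $i<j$. Consequently $mD(e_i,e_j)\le A(s_j-s_i)$.

For a large $R$, put
$$v_j=(\theta^{s_j},e_j,R^j),\qquad G(v)=P(\theta)+m\ell(e).$$
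For $i<j$ we have $G(v_i)-G(v_j)=3A(s_j-s_i)$. The corresponding Bregman divergence of $G$ is at most $2A(s_j-s_i)$. Therefore
$$\langle\nabla G(v_j),v_i-v_j\rangle\ge A(s_j-s_i)>0\qquad(i<j).\tag{10}$$
Since $G$ ignores $\kappa$, these inner products are independent of $R$ for all $i,j$.

**The wall.** Let $\mathcal K=\operatorname{conv}\{v_j\}$, $B=R^{J+1}$ and $a_0=RB^2$. For large $R$, all $\|v_j\|\le B/2$. Consider the convex body
$$\mathcal W=\{(u,\tau):\|u\|\le1,\ \max_j\langle u,v_j\rangle+1/R\le\tau\le B\}$$
and the compact set $\mathcal O=\{v:\|v\|\le B,\ \operatorname{dist}(v,\mathcal K)\ge3/R\}$.

By separation, each $v\in\mathcal O$ has $\langle u,v\rangle-\tau-1/R>0$ for some $(u,\tau)\in\mathcal W$. By continuity and compactness,
$$\inf_{v\in\mathcal O}\mathbb E(\langle u,v\rangle-\tau-1/R)_+>0\tag{11}$$
when $(u,\tau)$ is uniform on $\mathcal W$. The same holds for a suitable finite subset of $\mathcal W$.

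Add mass $m'$ with features $H(-u,\tau/a_0)$, and take $(v_0,a_0)$ as the source classifier. At each $(v_j,a_0)$ the wall logits are at least $H/R$, so all wall pseudo-labels are $+1$. For large $H$, the wall loss at these parameters is at most $\min\{A,1/R\}$. This proves claim 1.

If $|a-a_0|\le B$, a wall point has loss at least $H(\langle u,v\rangle-\tau-1/R)_+$. By (11), we can enlarge $H$ so that the wall loss exceeds $2A+m$ whenever also $v\in\mathcal O$. Gradient descent never visits such parameters, because its loss does not increase.

**The trajectory.** Let $F\ge G$ be the total unnormalized loss. The algorithm is gradient descent on $F$ with some step $\eta'$. Admissibility implies that $\nabla F$ is $(1/\eta')$-Lipschitz and that $\eta'\le1/m$. Below, $O(\cdot)$ hides constants independent of $R$, $H$, $m'$ and $\eta'$.

Let $(v,a)$ be the iterate at time $\lceil R^{2j+1}/\eta'\rceil$. Inequality (3), with comparator $(v_j,a_0)$, gives
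$$G(v)\le G(v_j)+O(1/R),\qquad\|(v,a)-(v_j,a_0)\|=O(R^{j+1/2}).$$
For large $R$ this distance is at most $B/2$. So $v$ lies within $3/R$ of a convex combination $\sum_i\alpha_iv_i$.

The $\kappa$ coordinate forces $\sum_{i>j}\alpha_i=O(R^{-1/2})$. Convexity and (10) give
$$O(1/R)\ge G(v)-G(v_j)\ge A\sum_{i<j}\alpha_i(s_j-s_i)-O(R^{-1/2}).$$
Thus $\alpha_j=1-O(R^{-1/2})$, and $\|\theta-\theta^{s_j}\|=O(R^{-1/2})$. Choose $R$ large first, and then $H$. Only $H$ depends on $m'$. ∎

## E Proof for Theorem 4.2

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**One cluster.** Take an integer $q\ge4$. Put $R=\sqrt q$, $\beta=\Phi(-R)\asymp\varphi(R)/R$ and $Y=\lceil1/\beta\rceil$. For orthonormal vectors $\mathbf e_j$, integers $j$ and $\phi\in[0,1]$, define unit vectors
$$u(j+\phi)=\tfrac1R\big(\cos(\tfrac{\pi\phi}2)\,\mathbf e_j+\mathbf e_{j+1}+\dots+\mathbf e_{j+q-1}+\sin(\tfrac{\pi\phi}2)\,\mathbf e_{j+q}\big).$$
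The cluster has features $(1,\xi)$, with $\xi$ standard Gaussian. Its prescribed logit at time $s\in[0,1]$ is
$$f^s=2R\big(R-\langle u(Ys),\xi\rangle\big).$$

Let $h=t-s>0$ and $\Delta=R\|u(Yt)-u(Ys)\|$. The curve $Ru$ is $(\pi/2)$-Lipschitz, and $\|Ru(i)-Ru(j)\|^2=2\min\{|i-j|,q\}$ at integers. Since $1\le Y\beta\le2$,
$$\beta\Delta^2\le Ch\min\{Yh,\ 1,\ q/(Yh)\}.\tag{12}$$

From $\varphi(R+y)\le\varphi(R)e^{R|y|}$ we get $\mathbb Ee^{-|f^s|}\le2\varphi(R)/R\le C\beta$. So the initial loss is at most $C\beta$. Gaussian integration by parts gives
$$\mathbb ED(f^s,f^t)\le\mathbb E(\ell'(f^s)-\ell'(f^t))(f^s-f^t)=4\Delta^2\,\mathbb E\ell''(f^s)\le C\beta\Delta^2.$$
Since $\ell(-z)=\ell(z)+z$, the loss at time $s$ is
$$\mathbb E\ell(f^s)+\mathbb E[f^s\mathbf 1\{f^0<0\}]=\text{const}-2R\varphi(R)\langle u(Ys),u(0)\rangle.$$
It therefore changes by at most $2\varphi(R)\Delta\le C\sqrt{\beta\Delta^2}$ between $s$ and $t$.

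**A constant fraction changes sign.** The events $E_j=\{f^{j/Y}<0\}$ have probability $\beta$. The events $E_i$ and $E_j$ are independent when $|i-j|\ge q$. Otherwise their Gaussian variables have correlation $\rho=1-|i-j|/q$. Considering the sum of the two variables gives
$$\Pr[E_i\cap E_j]\le\Phi\big(-R\sqrt{2/(1+\rho)}\big)\le\beta e^{-|i-j|/4},$$
because $e^{a^2/2}\Phi(-a)$ is decreasing. By the second moment method,
$$\Pr\Big[\bigcup_{j=1}^YE_j\Big]\ge\frac{(Y\beta)^2}{(Y\beta)^2+9Y\beta}\ge\frac1{10}.$$
Also $\Pr[E_0]=\beta<1/20$. So at least $1/20$ of the cluster moves from a positive to a negative logit.

**Many clusters.** Place $k-2$ such clusters, each of mass one, in separate blocks of coordinates. Choose $q_l$ recursively so that $Y_{l+1}/q_{l+1}\ge2Y_l$. The intervals $[1/Y_l,q_l/Y_l]$ are then separated by factors of at least two. Summing geometric series in (12) gives
$$\sum_l\sqrt{\beta_l\Delta_l^2}\le C\sqrt h,\qquad\sum_l\beta_l\le C.$$
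Thus (1) holds with an absolute constant $A$, on the set of all times $j/Y_l$.

Apply Theorem 4.1 with $m=C_1A$ and the wall uniform on a convex body. For small $\delta$, the forgotten mass is at least $(k-2)/40$. The initial loss is at most an absolute constant $C_2$. Choose $m'$ so that the total mass is $\max\{k-1+m,\ C_2/\epsilon\}$, and normalize. ∎

## F Proof for Theorem 4.3

To use many time scales in bounded dimension, we need a fixed function space that contains a cusp at every point.

**Lemma F.1.** *There is a space of functions on $[0,1]$, of absolute dimension $p_1$ and containing the constants, that contains for every $\tau\in[0,1]$ a function $\psi_\tau$ with $\psi_\tau(\tau)=0$ and*
$$\psi_\tau(s)\ge|s-\tau|^{5/6},\qquad|\psi_\tau(t)-\psi_\tau(s)|\le C|t-s|^{2/3}\big(|t-s|+|s-\tau|\big)^{1/6}.$$

*Proof.* Fix a large integer $Q$ and split $\mathbb R^{2Q}$ into $Q$ orthogonal planes. For $i\ge0$, place $u_i(s)=(\cos2^is,\sin2^is)$ in plane $i\bmod Q$. Define
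$$E_{ij}=\int_\tau^s\langle u_j(y)-u_j(\tau),u_i'(y)\rangle\,dy,\qquad\psi_\tau(s)=\sum_{i,j\ge0}2^{-2i/3-j/6}E_{ij}.$$
With $h=|s-\tau|$, we claim
$$|E_{ij}|\le6\min\{1,2^ih\}\min\{1,2^jh\}.$$
If $2^ih\le1$, bound the integrand directly. If $2^jh\le1$, use $E_{ij}=\int_\tau^s\langle u_j'(y),u_i(s)-u_i(y)\rangle\,dy$. Otherwise, note that $\langle u_j,u_i'\rangle$ is zero or $2^i\sin((2^j-2^i)y)$. Its integral has absolute value at most $4$, and the remaining term is at most $2$.

Choose $l$ with $2^{-l-1}<h\le2^{-l}$. The $(i,j)$ term of $\psi_\tau(s)$ has absolute value at most
$$6\cdot2^{-5l/6}\,2^{-(|i-l|+|j-l|)/6}.$$
So $|\psi_\tau(s)|\le Ch^{5/6}$. On the diagonal, $E_{ii}=1-\cos(2^ih)\ge0$, and the term $i=l$ contributes at least $2^{-5l/6}(1-\cos\frac12)$. Nonzero off-diagonal terms have $|i-l|+|j-l|\ge Q$. For a large absolute $Q$, their sum is at most half of that contribution. Thus $\psi_\tau(s)\ge ch^{5/6}$.

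The series $\Gamma=\sum_i2^{-2i/3}u_i$ and $g=\sum_j2^{-j/6}u_j$ are Hölder with exponents $2/3$ and $1/6$. Splitting the integrals gives
$$\psi_\tau(t)-\psi_\tau(s)=\psi_s(t)+\langle g(s)-g(\tau),\Gamma(t)-\Gamma(s)\rangle.$$
This proves the increment bound. Taking $s=0$ shows that $\psi_\tau$ lies in the span of $1$, $\psi_0$ and the coordinates of $\Gamma$. Finally, multiply every $\psi_\tau$ by $1/c$. ∎

### F.1 The prescribed path

Let $b\ge b_0$ and $L\ge1$ be integers, where $b_0$ is a large absolute constant. Put $\lambda=\log(eb)$, $w_l=b^{-12l}$ and $M=b^{12L+1}$. Define the 1-periodic functions
$$a(u)=\max\{\operatorname{dist}(u,\mathbb Z),1/b\},\qquad\Lambda(u)=\log\frac e{a(u)},\qquad Z(u)=2\log\frac\lambda{\Lambda(u)}.$$
Then $1\le\Lambda\le\lambda$, $Z\ge0$, $Z(0)=0$, and $Z$ is $2b$-Lipschitz.

Use the times $\mathcal S=\{0,1/M,\dots,1\}$. For each level $1\le l\le L$ and each $\tau\in(w_l/b)\mathbb Z\cap(\frac12,1]$, take $Mw_l/b$ copies of a sample with logit
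$$z_{l,\tau}(s)=-1+\frac{\psi_\tau(s)}{w_l^{5/6}}+\sum_{j=1}^L\Big(\frac{w_j}{w_l}\Big)^{2/3}\Big[Z\Big(\frac s{w_j}-\frac\tau{w_l}\Big)-Z\Big(\frac\tau{w_j}-\frac\tau{w_l}\Big)\Big].$$
There are at least $LM/2$ samples. Each has logit $-1$ at its own time $\tau\in\mathcal S$.

Since $\tau/w_l\in\frac1b\mathbb Z$, all logits lie in the span of the space in Lemma F.1 and the $b$ functions $\sum_jw_j^{2/3}Z(s/w_j-i/b)$, $1\le i\le b$. Choose a basis of this span. Let $\theta^s$ list the basis values at $s$, and let a sample's features be its coefficients. This is a linear model of dimension $p\le p_1+b$.

### F.2 Verification of condition (1)

We verify (1) for the counting measure, with $A=CM/\lambda^2$. Fix a level $l$ and distinct times $s,t$. Write
$$u=(s-\tau)/w_l,\qquad h=|t-s|,\qquad\delta=h/w_l.$$
The term $j=l$ equals $Z(u)$. Write $z_{l,\tau}(s)=Z(u)+V(s)$.

**The remainder.** For $j\ne l$, put $\rho=w_j/w_l$. The $j$-th term changes by at most $2b\rho^{2/3}\min\{1,\delta/\rho\}$ between $s$ and $t$. We have $b\le\rho^{-1/12}$ when $\rho<1$, and $b\le\rho^{1/12}$ when $\rho>1$. So these changes sum to at most $C(\delta^{7/12}+\delta^{3/4})$. Together with Lemma F.1 and $V(\tau)=-1$, this gives
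$$V(s)\ge\tfrac12|u|^{5/6}-C,\qquad|V(t)-V(s)|\le C(1+|u|)\max\{\delta^{7/12},\delta^{5/6}\}.\tag{13}$$

All logits are therefore at least $-C$. At $s=0$ we have $|u|\ge b^{12}/2$, so all pseudo-labels are $+1$ when $b_0$ is large. Moreover,
$$e^{-z_{l,\tau}(s)}\le C\lambda^{-2}\Lambda(u)^2e^{-|u|^{5/6}/2}.\tag{14}$$

**One period.** As $\tau$ varies, $u$ runs through part of a translate of $\frac1b\mathbb Z$. In one period, for each $i\ge1$, at most four points have $a(u)\in[i/b,(i+1)/b)$. Hence
$$\frac1b\sum_{\text{period}}\Lambda(u)^2\le C.\tag{15}$$

Let $u'=(t-\tau)/w_l$, $\gamma=|\Lambda(u')-\Lambda(u)|$ and $\bar\delta=\min\{\delta,1\}$. Since $\Lambda\ge1$ and $|a(u')-a(u)|\le\bar\delta$,
$$\Lambda(u)|Z(u')-Z(u)|\le2\gamma(1+\gamma),\qquad\gamma\le\log\Big(1+\frac{\bar\delta}{\min\{a(u),a(u')\}}\Big).$$
For $q\in\{2,4\}$ we have $\sum_{i\ge1}\log^q(1+y/i)\le C\min\{y^2,y\}$. This follows termwise for $y\le1$ and by integral comparison for $y>1$. Thus
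$$\frac1b\sum_{\text{period}}\Lambda(u)^2|Z(u')-Z(u)|^2\le C\min\{b\delta^2,\delta,1\}.\tag{16}$$

**All periods and levels.** Use the upper bound in (4). Its two exponential terms are treated identically, with $s$ and $t$ exchanged. By (13),
$$\chi\big(z_{l,\tau}(t)-z_{l,\tau}(s)\big)\le C|Z(u')-Z(u)|^2+C(1+|u|)^2\min\{\delta^{7/6},\delta^{5/6}\}.$$
Multiply by (14), and apply (15) and (16) on each period. The exponential factor makes the sum over periods converge. With multiplicities, level $l$ contributes divergence at most
$$\frac{CMh}{\lambda^2}\Big[\min\{b\delta,1,\delta^{-1}\}+\min\{\delta^{1/6},\delta^{-1/6}\}\Big].$$
The values $\delta=h/w_l$ form a geometric sequence of ratio $b^{12}$, so the brackets have bounded sum over $l$. The total divergence is at most $CMh/\lambda^2$.

By (14) and (15), the loss at every time is at most $\sum_lCMw_l/\lambda^2\le CM/\lambda^2$. On $z\ge-C$, the function $\sqrt\ell=\sqrt{-\log(1-r^2)}$ is Lipschitz in $r$. The lower bound in (4) and the triangle inequality in $\ell^2$ therefore give
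$$\big|\sqrt{P(\theta^t)}-\sqrt{P(\theta^s)}\big|\le C\sqrt{Mh}/\lambda.$$
This proves all three parts of (1).

### F.3 Choice of parameters

Apply Theorem 4.1 with $m=\lceil C_1A\rceil$ and a finite wall, of $W$ points. Choose the accuracy so that the prescribed logits are reproduced within $1/2$. Then every sample of F.1 is forgotten.

**Part 1.** Take $m'=W$, so that all masses are integers. This gives a sample in dimension at most $p_1+b+3$, with total initial loss at most $C_3M/\lambda^2$ and at least $LM/2$ forgotten labels. Set
$$d_0=p_1+b_0+3,\qquad b=\min\{d-p_1-3,\lfloor U^{1/26}\rfloor\},$$
and let $L$ be the largest integer with $b^{12L+1}\le\sqrt U$.

For large $U_0$, we have $b\ge b_0$, $L\ge1$ and $C_3M/\lambda^2\le U$. Also $L\lambda\ge c\log U$ and $\lambda\ge c\log\min\{d,U\}$. Repeat the whole sample $\lfloor U\lambda^2/(C_3M)\rfloor$ times, which leaves the trajectory unchanged. The total initial loss is at most $U$, and
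$$N\ge cUL\lambda^2\ge cU\log U\log\min\{d,U\}.$$

**Part 2.** Take $b=b_0$ and $m'=1$, and multiply all masses by $W$ to make them integers. The self-loss and the fraction of added samples are both at most $C/L$. Taking $L\ge C/\varepsilon$ completes the proof. ∎
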